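# A randomized generalized inverse algorithm for sparse linear inequalities: nearly quadratic bit complexity at inverse-polynomial margin

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The linear separation of patterns and the realization of threshold functions both lead to a system

$$Aw>0,\tag{1}$$

where $A$ is $N$ by $n$. Ho and Kashyap [1] put $w=A^\#b$, with $A^\#$ the generalized inverse, and correct $b$ repeatedly. Geary and Li [2] use hyperbolic corrections. Their Theorem I asserts that finitely many steps either solve (1) or reveal its inconsistency. It gives no bound on the work, and its assertion about inconsistent systems is false as stated (Example 1 below; see also the caution in [3]).

This paper replaces that theorem by a quantitative one, for a new algorithm of the same family. Let $A$ have integer entries of absolute value at most $\alpha\ge1$, and let $N\ge2$. The margin of (1) is

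$$\rho=\max_{\|w\|\le1}\min_i\,(Aw)_i ,\tag{2}$$

which is positive exactly when (1) is consistent. For a tolerance $0<\gamma\le1$, put

$$S=N+n+(\text{number of nonzero entries of }A),\qquad L=\log_2(2Nn\alpha/\gamma).\tag{3}$$

The algorithm returns either a solution of (1) or a proof that $\rho\le\gamma$. It uses random bits but never errs. Its expected cost is

$$\tilde O(nSL^2)\quad\text{bit operations},\tag{4}$$

on a random access machine, where $\tilde O$ hides powers of $\log(NnL)$. When $\gamma$ is below a threshold set by the minors of $A$, the algorithm decides consistency exactly.

Suppose that $S=\tilde O(n)$ and that $\alpha$ and $1/\gamma$ are polynomial in $n$. Then (4) is $\tilde O(n^2)$. The earlier bounds for this case are as follows.

- The interior point methods of Cohen, Lee and Song [4] and of Jiang, Kyng and Zöcklein [5] reach $n^{\omega+o(1)}$ operations. Here $\omega<2.372$ is the exponent of matrix multiplication, and a recent preprint [6] gives $\omega\le9/4$.
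- The methods suited to tall matrices take $\tilde O(Nn+n^{2.5})$ or $\tilde O(nS+n^3)$ operations [7,8]. A recent strongly polynomial bound [9] is free of $L$ but has much higher degree.
- Kelner [10] solves polynomially conditioned linear *equations* to inverse-polynomial accuracy in $\tilde O(nS)$ bit operations. Calling that solver in each of the $\tilde O(\sqrt n)$ steps of an interior point method costs $\tilde O(n^{2.5})$.

Ghadiri [11] discusses the obstacles to solving sparse linear programs faster than matrix multiplication. The bound (4) passes this barrier for every known bound on $\omega$, and matches Kelner's bound for equations up to logarithmic factors. It gives no gain for dense matrices.

Two ideas are combined. The first starts from [5], where a long interior point step is reduced to a fixed point problem. That problem is solved there by $\tilde O(N^2)$ steps of coordinate mirror descent with importance sampling. Here a logarithmic term is added to the fixed point equation, which lowers the count to $\tilde O(N)$. The term displaces the fixed point, and the displacement is absorbed by taking half of the resulting step.

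The second idea makes each step cheap. Kelner's use of Dixon's lifting [12] gives one exact solution of a slightly perturbed system of normal equations. After a random perturbation, this single solution encodes the whole inverse. The encoding is the cyclic case of Storjohann's outer product adjoint formula [13]. Random perturbations were used to control Smith forms in [14], and sampling by means of sketches is familiar from work such as [7].

## DEVELOPMENT OF THE TWO-CLASS ALGORITHM

Vector norms are Euclidean and matrix norms are spectral. Scalar functions and inequalities apply to vectors componentwise, $\mathbf 1$ is the vector of ones, and $\preceq$ is the semidefinite order. Powers of two may have negative exponents. Fix

$$\lambda=512,\qquad W=5\lambda^2N,\qquad \varepsilon=\frac1{2\lceil\log_2W\rceil},\qquad K=\frac{48000\,W}{\varepsilon^3}.\tag{5}$$

Thus $K=O(N\log^3N)$ and $K\le W^3$. Let $\sigma$ be the largest power of two not exceeding $W^{-6}$.

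The algorithm proceeds in stages $j=0,1,\dots$. It keeps vectors $w$ and $s$, initially $0$ and $\mathbf 1$. With $x=\mathbf 1+Aw$, it will be shown that at the start of stage $j$

$$0<x_i,s_i\le W^j,\qquad x_is_i\ge16^j,\qquad x^ts\le16^j\lambda^2N,\qquad\|A^t(s-\mathbf 1)\|\le j.\tag{6}$$

### Scaling

Let $d_i$ be the power of two with $d_i^2\le s_i/x_i<4d_i^2$. Put

$$D=\operatorname{diag}(d_i),\qquad d_0=\min_id_i,\qquad C=DA/d_0,\qquad a_i=\lfloor4^{-j}\sqrt{x_is_i}\rfloor .$$

Let $Z$ be the least power of two that is at least $\alpha(nW^{j+1})^3$. The matrix $C$ is integral and has the same nonzero positions as $A$. Conditions (6) give $W^{-j}/2<d_i\le W^j$, and

$$a\ge\mathbf 1,\qquad\|a\|^2\le\lambda^2N,\qquad\|C\|\le Z,\qquad Z\ge(nW)^3.\tag{7}$$

### The perturbed generalized inverse

Draw $t_2,\dots,t_{2n}$ and $G_1,\dots,G_n$ independently and uniformly from $\{0,\dots,Z^2-1\}$. Let $T=[t_{i+k}]$ be the $n$ by $n$ Hankel matrix, let $G=\operatorname{diag}(G_i)$, and put

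$$E=Z^{-6}I+Z^{-5}(T+G+nZ^2I),\qquad \Pi=C(C^tC+E)^{-1}C^t.\tag{8}$$

Since $T$ is symmetric and $\|T\|\le nZ^2$,

$$Z^{-6}I\preceq E\preceq Z^{-2}I,\qquad 0\preceq\Pi\preceq I.\tag{9}$$

The matrix $\Pi$ takes the place of $AA^\#$. It is never formed.

### Corrections of $b$

For an $N$-vector $b$, write

$$v=b+2a,\qquad u=(2\Pi-I)b,\qquad\varphi=\varphi(v)=\max(\lambda\mathbf 1,|u|).$$

Call $b$ *acceptable* if $|\varphi_i-v_i|\le1$ for every $i$.

The search for an acceptable $b$ starts from $v=\mathbf 1$. Let $\beta_i$ be the power of two with $1\le\beta_i^2v_i<4$, and define

$$h=\varphi-v-\varepsilon\ln v,\qquad q_i=\lambda+v_i+\beta_i^2u_i^2,\qquad Q=\sum_iq_i.$$

A *correction* selects one index $i$, with probability $q_i/Q$, and makes the replacement

$$v_i\leftarrow v_i\exp\frac{h_i}{8q_i}.\tag{10}$$

A fixed routine rounds the new value upward, by at most $2\sigma$, to a multiple of $\sigma$.

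A *trial* draws $E$, makes $K$ corrections and tests whether $b$ is acceptable. Its implementation, which may abandon the trial early, is given in Lemma 4.

### One stage

1. If $Aw>0$, return $w$.
2. Put $z=s/(\mathbf 1^ts)$. If $\|A^tz\|\le\gamma$, return $z$.
3. Form $D,C,a,Z$, and repeat independent trials until one gives an acceptable $b$.
4. With $\hat w=(C^tC+E)^{-1}C^tb$, make the replacements

$$w\leftarrow w+\frac{4^{j-1}}{d_0}\,\hat w,\qquad s\leftarrow s+\frac{4^j}2D(b-C\hat w),\tag{11}$$

rounding each component to a nearest multiple of $1/Z$.

## THEOREM I

Five lemmas precede the theorem. The first four concern a single stage and assume (7).

*Lemma 1:* For any $b$, put

$$c=a+\tfrac12(\varphi-v),\qquad X=c+\Pi b,\qquad Y=c+(I-\Pi)b .$$

Then $X,Y\ge0$, $X+Y=\varphi$, $X_iY_i\le\lambda^2/4$, and

$$c^t\varphi\le\lambda^2N/4+\|c\|^2.\tag{12}$$

If $b$ is acceptable, then $a/2\le c\le3a/2$, $a^t\varphi\le W$ and $\|b\|\le2W$.

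*Proof:* Since $b=\varphi-2c$, one has $X=(\varphi+u)/2$ and $Y=(\varphi-u)/2$. The first three assertions follow from the definition of $\varphi$. By (9),

$$X^tY=\|c\|^2+c^tb+b^t\Pi(I-\Pi)b\ge c^t\varphi-\|c\|^2,$$

which gives (12).

If $b$ is acceptable, then $|c_i-a_i|\le\frac12\le a_i/2$. Hence

$$a^t\varphi\le2c^t\varphi\le\tfrac12\lambda^2N+\tfrac92\|a\|^2\le W,$$

and $\|b\|\le\|\varphi\|+3\|a\|\le2W$. ∎

*Lemma 2:* Fix $\Pi$. The corrections keep $v\ge\mathbf 1$. With probability at least $0.8$, one has $\|b\|\le W^2$ throughout the $K$ corrections, and the final $b$ is acceptable.

*Proof:* Since $q_i\ge\lambda+v_i+u_i^2/v_i\ge\varphi_i$, one has $|h_i|\le2q_i$ whenever $v\ge\mathbf 1$. The exponent in (10) is therefore at most $1/4$ in absolute value. It is positive if $v_i\le2$. Thus $v\ge\mathbf 1$ is preserved.

*The fixed point.* By (9), the map $\varphi$ is nonexpansive. Hence, for $v\ge\mathbf 1$,

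$$h(v)^t(v-\mathbf 1)\le h(\mathbf 1)^t(v-\mathbf 1)-\varepsilon\sum_i(v_i-1)\ln v_i .$$

The right side is negative when $\|v-\mathbf 1\|$ equals a sufficiently large $r_0$. Let $\Omega=\{v\ge\mathbf 1:\|v-\mathbf 1\|\le r_0\}$. Brouwer's theorem, applied to the projection of $v+h(v)$ on $\Omega$, gives $v^*\in\Omega$ with

$$h(v^*)^t(v-v^*)\le0\quad\text{for all }v\in\Omega.$$

The choice $v=\mathbf 1$ shows that $\|v^*-\mathbf 1\|<r_0$. So $h_i(v^*)\le0$, with equality if $v_i^*>1$. Since $v_i^*=1$ would give $h_i(v^*)\ge\lambda-1$, it follows that $h(v^*)=0$.

At $v^*$ one has $\varphi\ge v^*$ and $c=a+\frac\varepsilon2\ln v^*\ge\mathbf 1$. By (12) and the inequality $\ln^2t\le t$ for $t\ge1$,

$$\sum_iv_i^*\le\tfrac14\lambda^2N+2\|a\|^2+\tfrac12\sum_iv_i^* .$$

Consequently

$$\sum_iv_i^*\le W,\qquad0\le\varepsilon\ln v_i^*\le\tfrac12.\tag{13}$$

*The Liapunov function.* Put

$$V=\sum_i\Big(v_i-v_i^*-v_i^*\ln\frac{v_i}{v_i^*}\Big),\qquad J=(v-v^*)^t(\ln v-\ln v^*),$$

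$$f=(v-v^*)-(\varphi(v)-\varphi(v^*))=v-\varphi(v)+\varepsilon\ln v^*.$$

Then $h=-f-\varepsilon(\ln v-\ln v^*)$. Nonexpansiveness gives $f^t(v-v^*)\ge\|f\|^2/2$. Also

$$0\le V\le J,\qquad\|\ln v-\ln v^*\|^2\le J,\qquad\sum_iv_i\le2V+2W.\tag{14}$$

These follow, in order, from $1-1/t\le\ln t\le t-1$, from $v,v^*\ge\mathbf 1$, and from $\ln t\le t/2$.

If $|t|\le1/4$, multiplying $v_i$ by $e^t$ changes $V$ by

$$v_i(e^t-1)-v_i^*t\le t(v_i-v_i^*)+v_it^2 .$$

Rounding upward adds at most $2\sigma$, because $\partial V/\partial v_i\le1$. Since $v_i\le q_i$, the expected change of $V$ in one correction is at most

$$\frac1Q\Big(\frac{h^t(v-v^*)}8+\frac{\|h\|^2}{64}\Big)+2\sigma .$$

Now $h^t(v-v^*)\le-\|f\|^2/2-\varepsilon J$ and $\|h\|^2\le2\|f\|^2+2\varepsilon^2J$. The quantity in parentheses is thus at most $-\varepsilon(V+\|f\|^2)/32$.

Next, (13) gives $|u_i|\le\varphi_i\le2v_i+|f_i|$, and so $\beta_i^2u_i^2\le32v_i+8f_i^2$. By (14),

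$$Q\le67\,(W+V+\|f\|^2).$$

The value $V'$ after the correction therefore satisfies

$$\mathbb E[V'\mid v]\le V-\frac\varepsilon{2144}\cdot\frac V{W+V}+2\sigma.\tag{15}$$

*Convergence.* Let $V_k$ be the value after $k$ corrections. By (13), $V_0\le W\ln W\le W/(2\varepsilon)$. Also $2\sigma K\le W^{-2}$. Let $\tau$ be the first $k$ with $V_k>10W/\varepsilon$. Inequality (15) gives $\mathbb E V_{\min(K,\tau)}\le W/\varepsilon$, so $\Pr(\tau\le K)\le0.1$. Before time $\tau$, (14) gives $\|b\|\le W^2$.

Put $\kappa=\varepsilon^2/(24000W)$ and $e_k=\mathbb E[V_k;\ \tau>k]$. By (15), $e_{k+1}\le(1-\kappa)e_k+2\sigma$. Since $\kappa K=2/\varepsilon$,

$$e_K\le W^{-4}V_0+2\sigma K\le2W^{-2}.$$

Hence, with probability at least $0.9-200/W\ge0.8$, both $\tau>K$ and $V_K\le1/(100W)$.

In that event every $v_i$ and $v_i^*$ is at most $3W$. By Taylor's formula, the $i$th term of $V$ is at least $(v_i-v_i^*)^2/(2\max(v_i,v_i^*))$. Therefore $\|v-v^*\|^2\le6WV_K<1/16$, and $\|f\|\le1/2$. Since $\varphi-v=\varepsilon\ln v^*-f$, (13) shows that $b$ is acceptable. ∎

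The next lemma uses two standard facts. First, multiplication, division and the extended Euclidean algorithm on $m$-bit integers take $\tilde O(m)$ bit operations. So does the recovery of a fraction with odd denominator from its residue modulo $2^m$, if its numerator and denominator are at most $B$ in absolute value and $2B^2<2^m$ [15]. Second, the proportion of generators in a cyclic group of order at most $B$ is $\Omega(1/\log\log B)$ [16, Theorem 328].

*Lemma 3:* Let $M=Z^6(C^tC+E)$.

1) For every draw of $E$ and every integer vector $g$ with entries of $O(\log Z)$ bits, $M^{-1}g$ can be computed exactly in $\tilde O(nS\log Z)$ bit operations.

2) At the same cost one can compute an integer $\Delta\le Z^{9n}$, a residue $\theta$, and an $N$-vector $\psi$ of residues modulo $\Delta$, with the following property. With probability $\Omega(1/\log(n\log Z))$, taken over $E$ and one further random vector, $\theta$ is invertible modulo $\Delta$ and

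$$p^t\Pi p'=\frac{Z^6}\Delta\,\big\langle\theta^{-1}(\psi^tp)(\psi^tp')\big\rangle\tag{16}$$

for all integer vectors $p,p'$ with $\|p\|\,\|p'\|<Z^6/2$. The brackets denote the residue modulo $\Delta$ of least absolute value.

*Proof:*

*Part 1:* This is the method of [10]. The matrix $M$ is integral and symmetric, with $M\equiv I\pmod Z$ and $I\preceq M\preceq Z^9I$. Starting from $g_0=g$, put

$$y_k=g_k\bmod Z,\qquad g_{k+1}=(g_k-My_k)/Z .$$

These are integer vectors with entries of $O(\log Z)$ bits, and

$$M\sum_{k<m}Z^ky_k\equiv g\pmod{Z^m}.$$

A product with $T$ reduces to one multiplication of integers of $O(n\log Z)$ bits. Each step therefore costs $\tilde O(S\log Z)$.

The components of $M^{-1}g$ have odd denominators at most $\det M\le Z^{9n}$, and numerators at most $Z^{9n}\|g\|$. Thus $m=O(n)$ steps determine them. Their recovery costs $\tilde O(n^2\log Z)$.

*Part 2:* The group $\Gamma=\mathbb Z^n/M\mathbb Z^n$ is cyclic if $M$ has nullity at most one modulo every prime $\ell$. This condition holds for $\ell=2$.

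Let $\ell\le Z$ be an odd prime. Fix $G$ and a nonzero vector $y$ modulo $\ell$, whose last nonzero component is $y_k$. The $i$th component of $Ty$ is $t_{i+k}y_k$ plus terms involving earlier $t$'s. Exposing the $t$'s in order gives

$$\Pr(My\equiv0)\le(1/\ell+Z^{-2})^n\le1.1\,\ell^{-n}.$$

The expected number of nonzero null vectors is thus at most $1.1$. Nullity two or more requires at least $\ell^2-1$ of them. The probability that this happens for some odd prime $\ell\le Z$ is at most

$$1.1\sum_{m=3,5,7,\dots}\frac1{m^2-1}=0.275 .$$

For primes $\ell>Z$, let $\Delta_k$ be the leading principal minor of $M$ of order $k$, with $\Delta_0=1$. Then $1\le\Delta_k\le Z^{9n}$. Fix $k$ and condition on $T,G_1,\dots,G_k$. At most $9n$ primes $\ell>Z$ divide $\Delta_k$.

Consider one of them that does not divide $\Delta_{k-1}$. The minor of $M$ obtained by deleting row and column $k$ is multilinear in $G_{k+1},\dots,G_n$. The coefficient of their product is $Z^{n-k}\Delta_{k-1}$, which is nonzero modulo $\ell$. Each $G_i$ takes a given residue with probability at most $2/Z$. By induction on the number of variables, the minor vanishes modulo $\ell$ with probability at most $2n/Z$. When it does not vanish, the nullity is at most one.

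Every prime divisor $\ell>Z$ of $\det M$ arises in this way for some $k$. These primes therefore contribute a failure probability of at most $18n^3/Z$. Hence $\Gamma$ is cyclic with probability at least $1/2$.

Now draw $g$ uniformly from the box $\{0,\dots,Z^{10}-1\}^n$. Tile space by the translates of $M[0,1)^n$ by $M\mathbb Z^n$. Each tile contains one representative of each class of $\Gamma$, and has diameter at most $nZ^9$. With probability at least $1-4n^2/Z\ge1/2$, the point $g$ lies in a tile whose integer points all belong to the box. Conditionally on this, its class is uniform. So $g$ generates $\Gamma$ with overall probability $\Omega(1/\log(n\log Z))$.

Compute $M^{-1}g$ and the least common denominator $\Delta$ of its components. Put

$$r=\Delta M^{-1}g,\qquad\theta\equiv g^tr,\qquad\psi\equiv Cr\pmod\Delta .$$

The cost is $\tilde O(nS\log Z)$.

Suppose that $g$ generates $\Gamma$. Every integer $n$-vector $y$ is congruent to $k_yg$ modulo $M\mathbb Z^n$ for some integer $k_y$. Then $r^ty\equiv k_y\theta\pmod\Delta$. A common prime factor of $\theta$ and $\Delta$ would thus divide every component of $r$, contrary to the minimality of $\Delta$. So $\theta$ is invertible. For integer vectors $y,y'$, the number $\Delta\,y^tM^{-1}y'$ is an integer, and

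$$\Delta\,y^tM^{-1}y'\equiv k_yk_{y'}\theta\equiv\theta^{-1}(r^ty)(r^ty')\pmod\Delta .$$

Take $y=C^tp$ and $y'=C^tp'$. The left side becomes $\Delta Z^{-6}p^t\Pi p'$, whose absolute value is less than $\Delta/2$. This proves (16). ∎

Formula (16) gives any one component of $u$ cheaply. To select an index without computing all the components, the following result of Achlioptas [17] is used. If $\chi$ is a $k$ by $N$ matrix of independent uniform signs, $y$ is fixed and $0<\eta<1$, then

$$\Pr\Big(\big|\,\|\chi y\|^2/k-\|y\|^2\big|>\eta\|y\|^2\Big)\le2e^{-k\eta^2/12}.\tag{17}$$

*Lemma 4:* A trial can be implemented in $\tilde O(nS\log Z)$ bit operations so that it gives an acceptable $b$, and the exact $\hat w$, with probability $\Omega(1/\log(n\log Z))$. Otherwise it reports failure.

*Proof:* Compute $\Delta,\theta,\psi$. Suppose first that (16) holds, and condition on the draws made so far.

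*Estimates.* Take a binary tree of depth $m=\lceil\log_2N\rceil$ with leaves $1,\dots,N$. Identify each node with the set $H$ of leaves below it. Put $\eta=1/(10m)$. Draw $\chi$ as in (17), with $k=O(\log^3N)$ so large that $4NKe^{-k\eta^2/12}\le0.1$.

Let $p_{H,l}$ have components $\chi_{li}\beta_i$ for $i\in H$, and zero elsewhere. The sum $Q_H=\sum_{i\in H}q_i$ is estimated by

$$\hat Q_H=\sum_{i\in H}(\lambda+v_i)+\frac1k\sum_{l=1}^k(p_{H,l}^tu)^2 .$$

Call the estimates *accurate* if $|\hat Q_H-Q_H|\le\eta Q_H$ for every $H$.

Store the numbers $\sum_{i\in H}(\lambda+v_i)$ and $p_{H,l}^tb$. Store also the residues of $\psi^tb/\sigma$ and $\psi^tp_{H,l}/\sigma$ modulo $\Delta$. While $\|b\|\le W^2$, the vectors $b/\sigma$ and $p_{H,l}/\sigma$ are integral, and the product of their norms is at most $W^{15}<Z^6/2$. Hence (16) gives any $\hat Q_H$, and likewise any $u_i$, exactly in $\tilde O(n\log Z)$ bit operations.

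Initializing the stored numbers costs $\tilde O(Nn\log Z)$. A correction changes $O(km)$ of them and needs a logarithm and an exponential to $O(\log N)$ bits. Once its index is selected, it costs $\tilde O(n\log Z)$.

*Selection of an index.* Descend from the root, choosing between two children in proportion to their estimates. Let $i$ be the leaf reached, and let $\pi_i$ be the product of the probabilities along its path. Accept $i$ with probability

$$q_i/(2\pi_i\hat Q_{\rm root}),$$

and otherwise descend again.

If the estimates are accurate, then $\pi_i\ge(1-2\eta)^mq_i/Q\ge0.8\,q_i/Q$ and $0.9Q\le\hat Q_{\rm root}\le1.1Q$. The displayed number is then at most one, and a descent ends in acceptance with probability at least $0.4$. The accepted index has exactly the distribution $q_i/Q$. Each rational probability is realized exactly by comparing its binary digits with random bits, of which two are needed on average. Thus a selection with accurate estimates has expected cost $\tilde O(n\log Z)$.

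*Reuse of $\chi$.* A fixed sequence of $K$ indices determines all the iterates, independently of $\chi$. By (17), the estimates are accurate all along that sequence with probability at least $0.9$. For every such $\chi$, and for a sequence along which $\|b\|\le W^2$, the implementation follows the sequence with exactly the probability that it has in Lemma 2.

Sum over the successful sequences of Lemma 2. With probability at least $0.72$, all estimates are accurate, $\|b\|\le W^2$ throughout, and the final $b$ is acceptable.

The expected work done before an estimate is inaccurate, or $\|b\|$ exceeds $W^2$, or $K$ corrections are complete, has a bound $\tilde O(Nn\log Z)$. Impose a time limit of ten times this bound. By Markov's inequality, the probability of success remains at least $0.62$.

*Verification.* Whether or not (16) holds, abandon the trial if an operation is undefined, if $\|b\|>W^2$, or if the time limit is reached. Otherwise compute $\hat w=Z^6M^{-1}C^tb$ by Part 1 of Lemma 3, applied to $C^tb/\sigma$. Then compute $\Pi b=C\hat w$ and test acceptability exactly. This test does not depend on (16), and costs $\tilde O(nS\log Z)$. ∎

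*Lemma 5:* Conditions (6) hold at the start of every stage.

*Proof:* They hold for $j=0$. Assume them for $j$, and put

$$\xi=2\cdot4^{-j}Dx,\qquad\zeta=4^{-j}D^{-1}s .$$

Both $\xi_i$ and $\zeta_i$ lie between $4^{-j}\sqrt{x_is_i}$ and twice that number. Hence $a\le\xi,\zeta\le4a$.

Let primes denote values after the update, with the same $D$ and $j$ used for scaling. Before rounding, (11) adds $\Pi b/2$ to $\xi$ and $(I-\Pi)b/2$ to $\zeta$. Rounding changes each component of these vectors by at most $2W^jn\alpha/Z\le1/8$. In the notation of Lemma 1,

$$\xi+\Pi b/2=X/2+(\xi-c/2),\qquad a/4\le\xi-c/2\le15a/4,$$

and the same holds for $\zeta$ with $Y$. Therefore

$$X_i/2+1/8\le\xi_i'\le X_i/2+4a_i,\qquad Y_i/2+1/8\le\zeta_i'\le Y_i/2+4a_i .$$

It follows that $\xi',\zeta'>0$, that $\xi_i'\zeta_i'\ge\varphi_i/16\ge32$, and that

$$\xi'^t\zeta'\le\lambda^2N/16+2a^t\varphi+16\|a\|^2\le32\lambda^2N .$$

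Since $x_i's_i'=16^j\xi_i'\zeta_i'/2$, the second and third conditions in (6) hold for $j+1$. The first holds because $\xi_i',\zeta_i'\le W/2+4a_i\le Wa_i$.

For the fourth, note that $C^t(b-C\hat w)=E\hat w$, and so

$$\hat w^tE\hat w=(C\hat w)^t(b-C\hat w)\le\|b\|^2/4\le W^2 .$$

By (9),

$$\|E\hat w\|\le W/Z,\qquad\|\hat w\|\le WZ^3.\tag{18}$$

Before rounding, $A^ts$ changes by $4^jd_0E\hat w/2$. This has norm at most $4^jW^{j+1}/(2Z)\le1/2$. Rounding adds at most $Nn\alpha/Z\le1/2$. ∎

***Theorem I:*** Let $A$ be an $N$ by $n$ integer matrix with $N\ge2$, and let $\gamma\le1$ be a power of two. Define $\rho,S,L$ by (2) and (3). With probability one the algorithm stops, after at most $\lceil L\rceil$ updates (11). Its expected cost is $\tilde O(nSL^2)$ bit operations. It returns either a solution $w$ of (1), or a vector $z$ with

$$z>0,\qquad\mathbf 1^tz=1,\qquad\|A^tz\|\le\gamma,\tag{19}$$

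which proves that $\rho\le\gamma$. Moreover:

1) If (1) is consistent, then

   a) a solution is returned whenever $\gamma<\rho$; and

   b) if step 2 is omitted, a solution is returned within the same bounds, with $\gamma$ replaced by $\min(1,\rho)$ in $L$. The margin need not be known.

2) If (1) is inconsistent, a vector $z$ is returned. If $\Theta\ge1$ bounds the absolute values of all minors of $A$, and $\gamma<1/(n^{3/2}\Theta)$, then (19) proves inconsistency.

*Proof:* For every $z\ge0$ with $\mathbf 1^tz=1$, and every $w$ with $\|w\|\le1$,

$$\min_i(Aw)_i\le z^tAw\le\|A^tz\|.$$

Thus $\rho\le\|A^tz\|$.

Suppose that step 1 does not stop the algorithm at stage $j$. Then some $x_i\le1$, so Lemma 5 gives $\mathbf 1^ts\ge s_i\ge16^j$. It also gives $\|A^ts\|\le Nn\alpha+j\le2^jNn\alpha$. Hence

$$\rho\le\|A^tz\|\le8^{-j}Nn\alpha.\tag{20}$$

The right side is less than $\gamma$ when $j\ge L$, and step 2 then stops the algorithm.

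In these stages $\log Z=O(L\log N)$. By (6), (11) and (18), the components of $w$ and $s$ have $O(L\log N)$ bits. By Lemma 4, a stage needs $O(\log(n\log Z))$ trials on average, each of cost $\tilde O(nSL)$. The tests, the scaling and the update cost no more. Summing over the stages gives $\tilde O(nSL^2)$.

*Part 1:* If $\gamma<\rho$, no vector satisfies (19), so a solution is returned. If step 2 is omitted, (20) is impossible once $j\ge\log_2(2Nn\alpha/\min(1,\rho))$. Step 1 must stop the algorithm by then. The remaining steps do not involve $\gamma$, so the same cost estimate applies.

*Part 2:* An inconsistent system has no solution to return, so $z$ is returned.

For the last assertion, suppose that (1) is consistent. The polyhedron $Aw\ge\mathbf 1$ is then nonempty. A minimal face of it contains a point whose nonzero components are determined by a nonsingular square subsystem of $Aw=\mathbf 1$. Cramer's rule bounds each component by $n\Theta$. Hence $\rho\ge1/(n^{3/2}\Theta)>\gamma$, which excludes (19). ∎

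Hadamard's inequality always permits $\Theta=(n\alpha)^n$. The test of consistency is therefore finite for every integer matrix, although $L$ may then be of order $n\log(n\alpha)+\log N$.

## EXAMPLES

*Example 1:* Part 2 of Theorem I in [2] claims that, for an inconsistent system, $y(k)=Aw(k)-b(k)$ becomes nonpositive after finitely many steps. The iteration there is

$$y(k+1)=y(k)+p(k)(AA^\#-I)\big(\sinh y(k)+|\sinh y(k)|\big),$$

with $w(0)=A^\#b(0)$ and arbitrary $b(0)>0$. Take

$$A^t=\begin{bmatrix}1&1&0&0&0&0\\0&0&1&1&0&0\\0&0&0&0&1&-1\end{bmatrix},\qquad b^t(0)=[1,3,1,5,1,1].$$

The last two inequalities are incompatible. Every iterate has the form $y^t=[\mu,-\mu,\nu,-\nu,-1,-1]$, with $(\mu,\nu)=(1,2)$ initially, and

$$\mu'=\mu-p\sinh\mu,\qquad\nu'=\nu-p\sinh\nu .$$

The first step rule of [2] is $p=1/\cosh\max_i|y_i|$. For $\mu\ne0$ it gives $p|\sinh\mu|\le\tanh|\mu|<|\mu|$, so $\mu$ never vanishes.

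The optimum step rule of [2] becomes

$$p=\frac{\mu\sinh\mu+\nu\sinh\nu}{\sinh^2\mu+\sinh^2\nu}.$$

If $|\mu|$ and $|\nu|$ are nonzero and distinct, this lies strictly between $\mu/\sinh\mu$ and $\nu/\sinh\nu$. So $\mu'$ and $\nu'$ are nonzero. Also $\mu'\sinh\mu+\nu'\sinh\nu=0$, whence $|\mu'|\ne|\nu'|$.

Under either rule, $y(k)$ has a positive component for every $k$. Theorem I above decides this example with $\Theta=1$ and $\gamma=1/8$.

*Example 2:* Consider a feasible linear program

$$\text{minimize }f^tx\quad\text{subject to}\quad Bx\le g,\quad|x_i|\le U.$$

Here $B$ is $N$ by $n$, the entries of $B,f,g$ are integers bounded by $\alpha$, and $U$ is a positive integer. Let $f^*$ be the optimum, let $1/\delta$ be a positive integer, and define $S$ from $B$ as in (3).

For a multiple $\tau$ of $\delta$, form the following system in $(x,t)$:

$$t>0,\qquad(g+\delta\mathbf 1)t-Bx>0,\qquad(U+\delta)t\pm x_i>0,\qquad(\tau+\delta)t-f^tx>0 .$$

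Multiplication by $1/\delta$ makes it integral. If $\tau\ge f^*$, an optimal $x$ with $t=1$ shows that its margin is at least $1/(1+nU)$. Take for $\gamma$ the largest power of two below this number. The algorithm then returns a solution whenever $\tau\ge f^*$.

The system is inconsistent for $\tau=-n\alpha(U+1)-1$, and it is solved for $\tau=n\alpha U$. Bisection finds a $\tau$ at which a solution is returned while none is returned at $\tau-\delta$. Then $\tau-\delta<f^*$.

The point $x/t$ violates no constraint by more than $\delta$, and its objective value is less than $f^*+2\delta$. The expected cost is

$$\tilde O\big(nS\log^3(2Nn\alpha U/\delta)\big)\quad\text{bit operations.}$$

## EXTENSION TO THE MULTICLASS ALGORITHM

Let $N\ge2$ integer patterns of dimension $n$ be divided among $R\ge2$ classes. Define $\alpha$ and $S$ from the pattern matrix. Weight vectors $w_1,\dots,w_R$ are sought such that

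$$x^t(w_j-w_i)>0\quad\text{for every pattern }x\text{ of class }j\text{ and every }i\ne j.\tag{21}$$

The multiclass step rule of [2] is subject to a positivity condition on the iterates. No such condition is needed here.

***Theorem II:*** Let $\gamma\le1$ be a power of two, and let $L=\log_2(2NnR^2\alpha/\gamma)$. In an expected $\tilde O(nR^2SL^2)$ bit operations one obtains either a solution of (21), or a proof that no weights with $\sum_j\|w_j\|^2\le1$ make all the left sides of (21) exceed $\gamma$.

*Proof:* Following Kesler's construction [3], regard (21) as a system (1) with $N(R-1)$ inequalities and $nR$ unknowns. Its entries are bounded by $\alpha$, and its size in the sense of (3) is at most $2RS$. Theorem I applies. ∎

## CONCLUSION

A stage of the algorithm needs, on average, only logarithmically many exact solutions of perturbed normal equations and $\tilde O(N)$ corrections of single components of $b$. Each correction is carried out by arithmetic modulo one integer. For integer systems with $S=\tilde O(n)$, polynomially bounded entries and inverse-polynomial margin, a solution is found in an expected $\tilde O(n^2)$ bit operations, without fast matrix multiplication.

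The bound depends quadratically on $L$. For an inconsistent system the output is an approximate null vector of $A^t$, which proves inconsistency when combined with a bound on the minors. The constants were chosen to simplify the proofs, and no claim is made about speed in practice.
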